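\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fE}{\mathfrak E}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\title{The price of detecting all detectable change points\\ in a sequence of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

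\begin{document}
\maketitle

\begin{abstract}
We study the offline change point problem for $T$ independent inhomogeneous random graphs on $n$ vertices, with change points at least $\kappa$ apart. Call a jump of the mean adjacency matrix detectable if some test that is invariant under relabeling the vertices finds it. The test may be designed for that one jump. We ask whether a single procedure can find all detectable jumps and, if not, by what factor their squared size must be increased. For jumps of rank at most $r$, and under mild conditions on the length and sparsity of the sequence, this factor is
\[
1+\frac{\min\{r,\ (n\sqrt{\ell}\log n)^{1/3}\}}{\log n},\qquad \ell=\log(T/\kappa).
\]
The formula holds up to constants when $r$ is bounded or at least a power of $n$, and up to a power of $\log n$ otherwise. So there is in general no maximum detectable set. For bounded rank there is one, up to a constant factor, at every sparsity level. In that case one algorithm also localizes each change point with the best error exponent available for its jump, up to a constant factor in the size of the jump. The proofs rest on an explicit description, up to logarithmic factors, of all detectable jumps.
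\end{abstract}

\section{Introduction}

A network observed over time can change in many ways. Its density may drift, a few vertices may replace their neighbors, or a group of vertices may reorganize its internal links. One seldom knows beforehand which of these will happen, so one would like a procedure that finds every change that can be found.

The existing theory measures a change by a norm of the jump $\Delta$ of the mean adjacency matrix. Wang, Yu and Rinaldo \cite{WYR} use the Frobenius norm. Bhattacharyya, Chatterjee and Mukherjee \cite{BCM} use the spectral norm and allow arbitrarily sparse networks. If edge probabilities are at most $\rho$ and change points are $\kappa$ apart, the critical squared norm in both papers is $n\rho/\kappa$, up to logarithmic factors. There are related results for two-sample tests \cite{GGCL}, for networks with missing links \cite{EK}, and for jumps that are both sparse and of low rank \cite{FLLS}.

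The aim stated in \cite{BCM} is to obtain the maximum detectable set, and to detect and localize all detectable change points. A threshold for a norm does not settle this, because it describes only the hardest jump of a given size. For example, when $T/\kappa$ is bounded, an edge count detects a uniform shift of the edge probabilities at a squared norm that is $n$ times smaller than the threshold. In this paper we take the aim of \cite{BCM} literally. We determine which jumps are detectable one at a time, and how much is lost in detecting all of them together.

The first question is related to the detection of planted structures \cite{ABDL}. The closest result we know is that of Elimelech and Huleihel \cite{EH}. They describe the detectability of an unweighted graph planted in a dense Erd\H os--R\'enyi graph through its number of edges, maximum degree and maximum subgraph density, and they give bounds in sparse regimes. Inhomogeneous submatrices are treated in \cite{OJBH}. Here the planted object is an arbitrary signed matrix and the background is unknown. The second question asks for a price of adaptation, in the sense of \cite{Spo}. The comparison with an oracle that knows everything except labels comes from competitive testing of discrete distributions \cite{ADJOP}. The recent preprint \cite{Blocks} constructs, degree by degree, a test for Gaussian block signals that does not know their shape, and one of our constructions is similar in spirit.

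\subsection{Problem Description}

We observe independent adjacency matrices $A^{(1)},\dots,A^{(T)}$ of simple graphs on $[n]$. The edges are independent and $\E A^{(t)}=P^{(t)}$. A time $\tau$ is a change point if its \emph{jump} $P^{(\tau+1)}-P^{(\tau)}$ is nonzero. Let $\cQ$ be the set of mean sequences whose entries are at most $\rho\in(0,1]$ and whose stationary segments all have length at least $\kappa$. Let $\cQ_0\subset\cQ$ consist of the constant sequences. Throughout, $n\ge4$, $\kappa\ge14$ and $T\ge3\kappa$, and we write
\[
\ell:=\log(T/\kappa)>1,\qquad \tD:=\sqrt{\kappa/\rho}\,\Delta .
\]

A \emph{shape} is a symmetric matrix $\Delta$ with zero diagonal and entries in $[-\rho/2,\rho/2]$. Half of any jump is a shape. We say that a shape or a jump has \emph{rank at most $r$} if this holds for some choice of its diagonal, as is natural for block models. For a permutation $\pi$ of $[n]$, let $\pi\Delta$ be the relabeled matrix. For a set $\cD$ of shapes, let $\cQ(\cD)$ be the set of sequences in $\cQ$ that have at least one jump of the form $\pi\Delta$ with $\Delta\in\cD$.

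\begin{defn}[Detectability]
A set $\cD$ of shapes is \emph{detectable} if some test $\Omega$, possibly randomized, satisfies
\[
\sup_{\cQ_0}\pr(\Omega=1)+\sup_{\cQ(\cD)}\pr(\Omega=0)\le\tfrac12 .
\]
A shape $\Delta$ is detectable if $\{\Delta\}$ is.
\end{defn}

Any test can be preceded by a random relabeling. So $\Delta$ is detectable exactly when some relabeling-invariant test detects the jump $\Delta$, whatever the background and the time of the change.

\begin{defn}[Price]
For $\lambda\ge1$ and $r\in[n]$, let $\cD_r(\lambda)$ be the set of shapes $\Delta$ of rank at most $r$ such that $\Delta/\sqrt\lambda$ is detectable. The \emph{price} is
\[
\lambda_r^*:=\inf\{\lambda\ge1:\ \cD_r(\lambda)\text{ is detectable}\}.
\]
\end{defn}

The set $\cD_r(1)$ contains every detectable set of shapes of rank at most $r$. Thus a maximum detectable set exists, up to a constant factor in the size of the jumps, exactly when $\lambda_r^*$ is bounded.

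\subsection{Our results}

Put
\begin{equation}\label{q}
Q:=(n\sqrt\ell\,\log n)^{1/3},\qquad q:=\min\{r,Q\}.
\end{equation}
Fix $\delta\in(0,1/3]$. For this summary, suppose that $\ell\le n^{1-\delta}$ and $\kappa\rho\ge n^{-1/4}$. The second condition is used only for the lower bound on the price.

\begin{itemize}
\item Our main result (Theorem \ref{thm:price}) is that
\[
\lambda_r^*\asymp\frac{q}{\log n}\quad\text{if }r\ge n^\delta,
\qquad
\frac q{\log n}\lesssim\lambda_r^*\lesssim q\log^5n\quad\text{for every }r.
\]
With no restriction on the rank and with $T/\kappa$ bounded, the price has exact order $n^{1/3}(\log n)^{-2/3}$.
\item The same theorem gives $\lambda_r^*\lesssim(1+r/\log(1+\ell))^2$. So the price is bounded when the rank is bounded. When $\ell\ge n^\delta$, it is bounded if and only if $r=O(\log n)$.
\item We give an explicit functional of a shape that decides its detectability up to a factor $\log^3n$ (Theorem \ref{thm:shape}).
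\item For bounded rank, one algorithm localizes each change point as accurately as a procedure that is told its shape, up to a constant factor in the size of the jump (Theorem \ref{thm:local}).
\end{itemize}

These results concern statistical limits. The algorithm takes $\kappa$ and $\rho$ as inputs and does not run in polynomial time. For unbounded ranks $r=n^{o(1)}$, our bounds in general leave a logarithmic gap.

\subsection{Outline of the paper}

In \S\ref{sec:methods} we describe the algorithm. In \S\ref{sec:theory} we prove the lower bounds and then the theorems. Three propositions used there are proved in the Appendix.

\section{Change Point Detection Methods}\label{sec:methods}

\subsection{Notations}

Let $E$ be the set of unordered pairs in $[n]$. We identify $\R^E$ with the symmetric matrices with zero diagonal, and write $\ip{u,v}=\sum_{e\in E}u_ev_e$, $|u|^2=\ip{u,u}$ and $|u|_\infty=\max_e|u_e|$. The spectral norm of a matrix and the Euclidean norm on $\R^n$ are denoted by $\|\cdot\|$. The Frobenius norm and inner product carry a subscript $F$. The submatrix with rows $S$ and columns $S'$ is $u_{S,S'}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

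With $\pi$ a uniform permutation, define
\[
\Psi(u):=\log\E\exp\ip{u,\pi u}.
\]
If $v,v'$ are i.i.d.\ random vectors, then $\E\ip{v,v'}^k=|\E v^{\otimes k}|^2\ge0$. This applies to two independent relabelings of $u$. So $t\mapsto\Psi(\sqrt t\,u)$ is nondecreasing. It is also convex and vanishes at $0$, and hence
\begin{equation}\label{super}
\Psi(\sqrt t\,u)\ge t\,\Psi(u)\qquad(t\ge1).
\end{equation}

For nonempty $S\subset[n]$, let $w(S):=|S|\log n+\ell$ and $B_S:=u_{S,S^c}$. Let $y:=u\one/\sqrt n$ be the vector of normalized row sums. Define
\begin{gather*}
\fa(u):=\max_S\frac{\|u_{S,S}\|_F^2}{w(S)},\qquad
\fb(u):=\max_S\frac{\|B_SB_S^\top\|_F}{\sqrt{n\,w(S)}},\\
\fc(u):=\max\Big\{\frac{\|u\|_F^2}{n\sqrt\ell},\ \frac{\|y\|^2}{\sqrt{n\ell}},\ \max_S\frac{\|y_S\|^2}{w(S)},\ \frac{(\one^\top y)^2}{n\ell}\Big\},\qquad
\fE:=\max\{\fa,\fb,\fc\}.
\end{gather*}
All four functionals are homogeneous of degree two. The first measures the change inside a group of vertices. The second measures correlations among the changes of the links that leave a group. The third collects the total squared change, the changes of degrees and the change of density.

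\subsection{Network Data and Certificates}

Let $h:=2\lfloor\kappa/14\rfloor$, so that $\kappa/14\le h\le\kappa/7$. Divide time into blocks $J_i:=((i-1)h,ih]$. For $i<i'$, let $X(i,i')$ be the array with rows
\[
\rho^{-1/2}\big(A^{((i'-1)h+t)}-A^{((i-1)h+t)}\big)\in\R^E,\qquad t\in[h].
\]
Its entries are independent. Each of them is \emph{$\rho$-sparse}: it takes values in $\{0,\pm\rho^{-1/2}\}$, and each nonzero value has probability at most $\rho$.

\begin{defn}
Let $F$ be a finite sum of squares of multilinear polynomials in $(x_{t,e})_{t\in[h],e\in E}$. Its \emph{cost} is $\E F(Z)$, where $Z$ is a standard Gaussian array. We call $F$ a \emph{certificate} if its cost is at most $1$.
\end{defn}

The cost is the sum of the squared coefficients of the multilinear polynomials. So a certificate has mean at most $1$ at any array of independent centered variables with variances at most $1$. A weighted sum of certificates with total weight at most $1$ is a certificate.

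Call $z\in\R^E$ \emph{admissible} if $|z|_\infty\le\sqrt h/2$. Let $F[z]$ be the value of $F$ at the array whose rows all equal $z/\sqrt h$. For a jump $\Delta$, put
\[
z_\Delta:=\tfrac1{100}\sqrt{h/\rho}\,\Delta,\qquad \cV_F(\Delta):=\log\big(F[z_\Delta]/2\big).
\]
Then $z_\Delta$ is admissible, and $z_\Delta=c_0\tD$ with $1/400\le c_0\le1/100$.

Finally, let $\nu$ give mass $\rho/3$ to each of $\pm\rho^{-1/2}$ and the remaining mass to $0$. A \emph{noisy copy} of an array keeps each entry with probability $1/10$ and otherwise redraws it from $\nu$, independently for all entries. Let $\cN F(x)$ be the mean of $F$ at a noisy copy of $x$.

\subsection{Multiple change-point detection and localization}

The algorithm has two stages. The first scans the sequence with a smoothed certificate. The second uses data on both sides of an alarm to turn the certificate into a score for single snapshots. It averages predictive ratios, as in the progressive mixture rule of \cite{YB}.

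\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1:} Certificate-based Change Point Detection\\
\textbf{Input:} $A^{(1)},\dots,A^{(T)}$; $\kappa$; $\rho$; a certificate $F$; a level $\alpha\in(0,1)$.\\
\textbf{Output:} Change point estimates.
\begin{enumerate}
\item Set $G:=\cN\big((1+F)/2\big)$, and let $G_j(x_1,\dots,x_j):=\E\,G(x_1,\dots,x_j,Z_{j+1},\dots,Z_h)$ for $0\le j\le h$.
\item For $2\le i<\lfloor T/h\rfloor$, flag $i$ if $G$ is at least $T/(\alpha h)$ at a noisy copy of $X(i-1,i+1)$.
\item For each flagged $i$ such that $i-1$ and $i-2$ are not flagged and $J_{i-5},J_{i+2}\subset[T]$:
\begin{enumerate}
\item Draw a noisy copy $Y$ of $X(i-5,i+2)$ and set
\[
\gamma:=\frac{\log G(Y)}{4h},\qquad g(x):=\frac1h\sum_{j=1}^h\frac{G_j(Y_1,\dots,Y_{j-1},x)}{G_{j-1}(Y_1,\dots,Y_{j-1})}.
\]
\item For $t\in W_i:=J_{i-1}\cup J_i\cup J_{i+1}$, set $\xi_t:=\log\cN g\big(\rho^{-1/2}(A^{(t)}-A^{(t-3h)})\big)-\gamma$.
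\item Output a maximizer over $t\in W_i$ of $\sum_{t'\in W_i,\,t'>t}\xi_{t'}$.
\end{enumerate}
\end{enumerate}}}

\section{Theory}\label{sec:theory}

\subsection{Lower Bound}

In this subsection $\pr_0$ is the law of the data when all edge probabilities equal $\rho/2$.

\begin{lem}[Chi-square bound]\label{lem:chi}
Let $\Delta,\Delta'$ be i.i.d.\ random matrices whose values are relabelings of members of $\cD$. If $\log\E\exp(4\ip{\tD,\tD'})<\ell/2$, then $\cD$ is not detectable. In particular, every detectable shape satisfies $\Psi(2\tD)\ge\ell/2$.
\end{lem}

\begin{proof}
Suppose that $\Delta$ is added to the means of $j$ given snapshots. Under $\pr_0$, the likelihood ratio of this mixture has second moment
\begin{equation}\label{second}
\E\prod_e\Big(1+\frac{\Delta_e\Delta'_e}{(\rho/2)(1-\rho/2)}\Big)^{j}\le\E\exp\Big(\frac{4j}\kappa\ip{\tD,\tD'}\Big).
\end{equation}
Here we used that the factors are nonnegative, that $1+x\le e^x$, and that all moments of $\ip{\Delta,\Delta'}$ are nonnegative.

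Now add $\Delta$ on $(i\kappa,(i+1)\kappa]$, where $i$ is uniform on $[N]$ and $N:=\lfloor T/\kappa\rfloor-2$. The resulting sequences lie in $\cQ(\cD)$. The $N$ likelihood ratios are independent under $\pr_0$. So the chi-square divergence $\chi^2$ of the mixture from $\pr_0$ is less than $(e^{\ell/2}-1)/N\le1$. Every test has risk at least $1-\frac12\sqrt{\chi^2}>\frac12$.
\end{proof}

\begin{lem}[Lower bound for localizability]\label{lem:loc}
Let $\Delta$ be a shape and $1\le m\le\kappa/2$ an integer. For every estimator $\hat\tau$ there is a sequence in $\cQ(\{\Delta\})$ with a single change point $\tau$ for which
\[
\pr(|\hat\tau-\tau|\ge m)\ge\tfrac14\exp\big(-4m\Psi(3\tD)/\kappa\big).
\]
\end{lem}

\begin{proof}
Let $\pr_j$ be obtained from $\pr_0$ by adding $\pi\Delta$, with $\pi$ uniform, to the last $j$ means. Put $D_j:=\mathrm{KL}(\pr_j\|\pr_0)$. By \eqref{second} and Jensen's inequality, $D_j\le\Psi(3\tD)$ for $j\le2\kappa$. If $j'>j$, the last $j$ snapshots have the same law under $\pr_j$ and $\pr_{j'}$, and $d\pr_j/d\pr_0$ depends only on them. Therefore $\mathrm{KL}(\pr_{j'}\|\pr_j)=D_{j'}-D_j$.

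The interval $[\kappa,2\kappa]$ contains at least $\kappa/(4m)$ consecutive steps of length $2m$. For one of them the divergence is at most $4m\Psi(3\tD)/\kappa$. The two change points are $2m$ apart. By the Bretagnolle--Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$.
\end{proof}

The next lemma is the source of the price. A known pattern on $s$ vertices has only about $n^s$ placements. An unknown pattern of rank $q$ has about $sq$ degrees of freedom.

\begin{lem}[Lower bound for an unknown shape]\label{lem:unknown}
Let $\delta\in(0,1/3]$. There are $\eta>0$ and $n_0$, depending only on $\delta$, with the following property. If $n\ge n_0$, $r\ge2$, $\ell\le n^{1-\delta}$ and $\kappa\rho\ge n^{-1/4}$, then there are an integer $s\ge\ell/\log n$ and a set of shapes that is not detectable, each of whose members has rank at most $r$, is supported on $2s$ vertices, and satisfies $|\tD|^2\ge\eta sq/8$.
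\end{lem}

\begin{proof}
Let $p:=\lfloor q/2\rfloor\ge q/4$ and $s:=\lceil Q^2/\log n\rceil$. For large $n$, \eqref{q} gives
\begin{equation}\label{sp}
\max\{\ell,p^2\}\le s\log n,\qquad sp\le n\sqrt\ell,\qquad s\le n^{1-\delta/3},\qquad p/s\le n^{-1/3}\log n.
\end{equation}
Fix two disjoint sets of $n':=\lfloor n/2\rfloor$ vertices, and choose a uniform $s$-subset of each. Let $U$ and $V$ be $n'\times p$ matrices with independent uniform signs in the chosen rows and zeros elsewhere. Let $\tD$ equal $\sqrt{\eta/s}\,UV^\top$ between the two sets and $0$ elsewhere, with $\eta\le1$ to be chosen. Its rank is at most $2p\le r$.

We condition on the two events
\[
\|V^\top V-sI\|\le s/2,\qquad \max_{i,j}|(UV^\top)_{ij}|\le3\sqrt{p\log n}.
\]
Their probabilities tend to $1$. For the first, the singular values of an $s\times p$ sign matrix are $(1+o(1))\sqrt s$ with probability tending to $1$ when $p/s\to0$ \cite[Theorem 4.6.1]{Ver}. For the second, use Hoeffding's inequality. The first event gives $|\tD|^2\ge\eta sp/2$. The second gives $|\tD|_\infty^2\le9n^{-1/3}\log^2n\le\kappa\rho/4$, so $\Delta$ is a shape.

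It remains to check the hypothesis of Lemma \ref{lem:chi}. Take an independent copy $(U',V')$. Let $a$ be the number of rows that are nonzero in both $U$ and $U'$, and define $b$ in the same way for $V,V'$. At the cost of a factor $1+o(1)$, replace the conditioning by the indicator of $\|V\|^2,\|V'\|^2\le3s/2$. With $\beta:=4\eta/s$ and $M:=V^\top V'$,
\[
4\ip{\tD,\tD'}=\beta\sum_iU_{i,*}\,M\,(U'_{i,*})^\top .
\]
For independent sign vectors $\epsilon,\epsilon'$, comparison with Gaussian vectors gives
\[
\E e^{\beta\epsilon^\top M\epsilon'}\le e^{\beta^2\|M\|_F^2}\ \text{ if }\beta\|M\|\le\tfrac12,
\qquad
\E e^{t\|H^\top\epsilon\|^2}\le e^{2t\|H\|_F^2}\ \text{ if }t\|H\|^2\le\tfrac14 .
\]
For small $\eta$, the first inequality bounds the integral over the signs of $U,U'$ by $\exp(a\beta^2\|M\|_F^2)$. Now drop the restriction on $V'$. Apply the second inequality to each of the $p$ columns of $V'$, with $t=a\beta^2\le16\eta^2/s$ and with $H$ the $b\times p$ matrix of the shared rows of $V$. The result is $\exp(2\beta^2p^2ab)$. The variables $a$ and $b$ are i.i.d., and $2ab\le a^2+b^2$. Hence
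\[
\E e^{4\ip{\tD,\tD'}}\le(1+o(1))\big(\E e^{\theta a^2}\big)^2,\qquad\theta:=16\eta^2p^2/s^2 .
\]

The variable $a$ is hypergeometric with mean $\mu:=s^2/n'\to\infty$, and $\pr(a=x)\le(e\mu/x)^x$. By \eqref{sp}, $\theta s\le16\eta^2\log n$ and $\theta\mu\to0$. If $16\eta^2\le\delta/4$ and $n$ is large, the concave function $x\mapsto\log(x/\mu)-2-\theta x$ is nonnegative at $x=e^3\mu$ and at $x=s$. It is therefore nonnegative between these points, and there $e^{\theta x^2}\pr(a=x)\le e^{-x}$. Using $sp\le n\sqrt\ell$, we get
\[
\E e^{\theta a^2}\le\exp(e^6\theta\mu^2)+o(1)\le\exp(C\eta^2\ell)+o(1).
\]
For small $\eta$ and large $n$, Lemma \ref{lem:chi} applies to the support of the conditioned law.
\end{proof}

\subsection{Multiple Change Points}

The upper bounds use three propositions, which are proved in Appendices \ref{app:alg}, \ref{app:cert} and \ref{app:overlap}. The first reduces the statistical problem to the construction of certificates.

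\begin{prop}\label{prop:alg}
Run Algorithm 1 on data with mean sequence in $\cQ$. There is an event $\cA$ of probability at least $1-\alpha$ on which each output is within $3h$ of a change point, and different outputs belong to different change points. Let $\tau$ be a change point with jump $\Delta$, and let $\cV:=\cV_F(\Delta)$.
\begin{enumerate}
\item The probability that $\cA$ occurs and $\tau$ has no output is at most $Te^{-\cV}/(\alpha h)$.
\item If $\cV\ge2\log(T/(\alpha h))$ and $1\le m\le\kappa$, the probability that $\cA$ occurs and no output satisfies $|\hat\tau-\tau|<m$ is at most $13\exp(-m\cV/(8\kappa))$.
\end{enumerate}
Moreover, $\cD$ is detectable if some certificate has $\log F[z_{\pi\Delta}]\ge8\ell$ for all $\Delta\in\cD$ and all $\pi$.
\end{prop}

The second supplies the certificates. Put $\zeta:=\min\{1/2,\ \log(1+\ell)/(4r)\}$.

\begin{prop}\label{prop:cert}
\leavevmode
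\begin{enumerate}
\item For each admissible $z$ there is a certificate with $\log F[\pi z]\ge\Psi(z/\sqrt2)$ for all $\pi$.
\item There is a certificate $F_1$ with $\log F_1[z]\ge\Psi(\zeta z/\sqrt2)-4\ell$ for all admissible $z$ of rank at most $r$.
\item Let $\ell\le n$ and $D\ge1$. There is a certificate $F_2$ such that every admissible $z$ of rank at most $r$ with $\log F_2[z]<D\ell$ satisfies
\[
\fa(z)\le C_D\Big(\frac q{\log n}+\log n\Big),\quad
\fb(z)\le C_D\min\{\sqrt r,(n\ell)^{1/4}\}\log^2n,\quad
\fc(z)\le C_D\log n,
\]
where $C_D$ depends only on $D$.
\end{enumerate}
\end{prop}

The third evaluates $\Psi$. Its last part has no logarithmic loss in $\fa$, and this gives the exact order of the price.

\begin{prop}\label{prop:psi}
Let $u\in\R^E$ and $\ell\le n$.
\begin{enumerate}
\item $\Psi(u)\ge(\fE(u)/8-5)\ell$ and $\Psi(u)\ge\|u\|^2/8-5n$.
\item If $\fE(u)\le c/\log^3n$, then $\Psi(u)<\ell/2$.
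\item For each $\omega\in(0,1]$ there are $\varepsilon>0$ and $n_0$ such that $\Psi(u)<\ell/2$ whenever $n\ge n_0$, $\fa(u)\le\varepsilon$ and $\fb(u)+\fc(u)\le n^{-\omega}$.
\end{enumerate}
\end{prop}

\begin{thm}[Detectability of one shape]\label{thm:shape}
Let $\Delta$ be a shape.
\begin{enumerate}
\item \emph{(Lower bound)} It is not detectable if $\Psi(2\tD)<\ell/2$. When $\ell\le n$, it is not detectable if $\fE(\tD)\le c/\log^3n$.
\item \emph{(Upper bound)} It is detectable if $\Psi(c\tD)\ge\ell$. When $\ell\le n$, it is detectable if $\fE(\tD)\ge C$.
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 follows from Lemma \ref{lem:chi} and Proposition \ref{prop:psi}(2). For part 2, take $c=1/1600$. By \eqref{super}, $\Psi(z_\Delta/\sqrt2)\ge8\Psi(c\tD)\ge8\ell$, so Propositions \ref{prop:cert}(1) and \ref{prop:alg} apply. The statement about $\fE$ follows from Proposition \ref{prop:psi}(1).
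\end{proof}

\begin{thm}[Price of detecting all detectable change points]\label{thm:price}
Let $\delta\in(0,1/3]$ and $\ell\le n^{1-\delta}$, and let $q$ be as in \eqref{q}.
\begin{enumerate}
\item \emph{(Lower bound)} If $\kappa\rho\ge n^{-1/4}$, then $\lambda_r^*\ge c_\delta\,q/\log n$.
\item \emph{(Upper bound)} For every $\rho\in(0,1]$, the set $\cD_r(\lambda)$ is detectable under each of the following conditions:
\[
\text{(a) }\lambda\ge C\Big(1+\frac r{\log(1+\ell)}\Big)^2;\qquad
\text{(b) }\lambda\ge Cq\log^5n;\qquad
\text{(c) }r\ge n^\delta\text{ and }\lambda\ge\frac{C_\delta\,q}{\log n}.
\]
Condition (a) needs no restriction on $\ell$.
\end{enumerate}
If the constants in (a)--(c) may also depend on $\alpha$, then Algorithm 1, with $F_1$ in case (a) and $F_2$ otherwise, has the following property for every sequence in $\cQ$. With probability at least $1-2\alpha$, the event $\cA$ occurs and every change point with jump in $\cD_r(\lambda)$ has an output.
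\end{thm}

\begin{proof}
1. Since $\lambda_r^*\ge1$, we may assume that $n\ge n_0$ and $r\ge2$. Let $\Delta$ belong to the set of Lemma \ref{lem:unknown}. A uniform permutation fixes its $2s$ vertices with probability at least $n^{-2s}$. Hence
\[
\Psi(c\tD/\sqrt\lambda)\ge\frac{c^2\eta sq}{8\lambda}-2s\log n\ge s\log n\ge\ell
\]
whenever $\lambda\le c^2\eta q/(24\log n)$. By Theorem \ref{thm:shape}, for every such $\lambda\ge1$ the set $\cD_r(\lambda)$ contains a set that is not detectable.

2. Fix $D\ge8$. We show that $\log F[z_\Delta]\ge D\ell$ for all $\Delta\in\cD_r(\lambda)$, with constants that depend on $D$. The set $\cD_r(\lambda)$ is closed under relabeling, so $D=8$ gives detectability. There are at most $e^\ell$ change points and $T/h\le14e^\ell$. So a large $D=D(\alpha)$ gives the last assertion, by Proposition \ref{prop:alg}(1) and a union bound.

Let $u:=2\tD/\sqrt\lambda$. By Lemma \ref{lem:chi},
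\begin{equation}\label{nec}
\Psi(u)\ge\ell/2 .
\end{equation}
In case (a), \eqref{super} gives $\Psi(\zeta z_\Delta/\sqrt2)\ge c\zeta^2\lambda\ell\ge(D+4)\ell$, and Proposition \ref{prop:cert}(2) applies.

In cases (b) and (c), suppose that $\log F_2[z_\Delta]<D\ell$. Then $u$ satisfies the three bounds of Proposition \ref{prop:cert}(3) with right sides multiplied by $C/\lambda$. Note that $(n\ell)^{1/4}\le(\ell/n)^{1/12}Q$.

In case (b) we get $\fE(u)\le C_Dq\log^2n/\lambda\le c/\log^3n$. By Proposition \ref{prop:psi}(2), this contradicts \eqref{nec}.

In case (c) we have $q\ge n^\delta$ and $\min\{\sqrt r,(n\ell)^{1/4}\}\le n^{-\delta/12}q$. For large $n$ and large $C_\delta$, it follows that $\fb(u)+\fc(u)\le n^{-\delta/13}$ and $\fa(u)\le\varepsilon$, where $\varepsilon$ corresponds to $\omega=\delta/13$. By Proposition \ref{prop:psi}(3), this contradicts \eqref{nec}. For bounded $n$, case (c) follows from case (b) by enlarging $C_\delta$.
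\end{proof}

\begin{rem}
The cube root has a simple explanation. Take $\ell\asymp1$ and a generic pattern on $s$ vertices. If the pattern is known, $|\tD|^2\gtrsim s\log n$ suffices for detection. If it is unknown, a sum of squares over all pairs needs $|\tD|^2\gtrsim n$, and a scan of such sums over $s$-subsets needs $|\tD|^2\gtrsim s\sqrt{s\log n}$. These two requirements meet at $s\asymp Q^2/\log n$. The theorem shows that, up to constants, no other test does better there and no other family of shapes is worse.
\end{rem}

\begin{thm}[Localizability]\label{thm:local}
Let $1\le m\le\kappa/2$ be an integer.
\begin{enumerate}
\item \emph{(Lower bound)} Suppose that there is a single change point, whose jump is a relabeling of a known shape $\Delta$. For every estimator, the largest value of $\pr(|\hat\tau-\tau|\ge m)$ over such sequences in $\cQ$ is at least $\frac14\exp(-4m\Psi(3\tD)/\kappa)$.
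\item \emph{(Upper bound)} Run Algorithm 1 with $F_1$ on any sequence in $\cQ$. Let $\tau$ be a change point whose jump $\Delta$ has rank at most $r$ and satisfies $\Psi(c\zeta\tD)\ge C(\ell+\log(1/\alpha))$. The probability that $\cA$ occurs and no output satisfies $|\hat\tau-\tau|<m$ is at most
\[
13\exp\big(-m\Psi(c\zeta\tD)/(16\kappa)\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 is Lemma \ref{lem:loc}. For part 2, Proposition \ref{prop:cert}(2) gives
\[
\cV_{F_1}(\Delta)\ge\Psi(c\zeta\tD)-5\ell\ge\Psi(c\zeta\tD)/2\ge2\log(T/(\alpha h)).
\]
Now apply Proposition \ref{prop:alg}(2).
\end{proof}

\begin{rem}
For bounded $r$, the factor $\zeta$ is bounded below. Both parts then give errors of order $\kappa/\Psi$, with $\Psi$ evaluated at constant multiples of $\tD$. Nothing is assumed about the other jumps. The bound $\Psi(u)\ge\|u\|^2/8-5n$ also recovers the spectral threshold of \cite{BCM} for such jumps. If $\|\Delta\|^2\ge C_{r,\alpha}\,\rho(n+\ell)/\kappa$, the error is of order at most $1+\rho/\|\Delta\|^2$.
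\end{rem}

\appendix

\section{Proof of Proposition \ref{prop:alg}}\label{app:alg}

The next lemma is a case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{MOS}, whose constants do not depend on the smallest atom. This is why sparsity plays no role. Reverse hypercontractivity was used to smooth statistical tests in \cite{LHV}. We include a proof.

\begin{lem}\label{lem:rh}
Let $X$ have independent $\rho$-sparse entries, and let $Y$ be a noisy copy of $X$. For every positive function $f$,
\[
\E\big[1/\cN f(X)\big]\le\big(\E\sqrt{f(Y)}\big)^{-2}.
\]
\end{lem}

\begin{proof}
First consider one entry. Let $\mu$ and $\mu'$ be the laws of $X$ and $Y$. Then $\mu\le3\nu$, so $\mu'\le\frac65\nu$, and therefore $\cN(x,\cdot)\ge\frac9{10}\nu\ge\frac34\mu'$. Thus $\cN=\frac34\mu'+\frac14\cN'$ for a Markov kernel $\cN'$ that maps $\mu$ to $\mu'$. Normalize $\E f(Y)=1$. By Jensen's inequality, $\E[1/\cN f(X)]\le\E[4/(3+f(Y))]$. The identity
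\[
(3+t^2)(3t^2-8t+9)-16=(t-1)^2(3t^2-2t+11)\ge0,
\]
with $t=\sqrt{f(Y)}$, bounds the last mean by $3-2\E\sqrt{f(Y)}\le(\E\sqrt{f(Y)})^{-2}$.

By Cauchy--Schwarz, for one entry and all positive $\phi,f$,
\[
\E[\phi(X)f(Y)]\ge\big(\E\sqrt{\phi(X)}\big)^2\big(\E\sqrt{f(Y)}\big)^2 .
\]
This extends to arrays by integrating one entry at a time. Taking $\phi=(\cN f)^{-2}$ proves the lemma.
\end{proof}

The entries of a noisy copy of a $\rho$-sparse array are $\rho$-sparse, have second moments at most $0.8$, and have means divided by $10$. The function $G$ is an average of copies of $(1+F)/2$ with some variables frozen. The entries of a noisy copy of $Z$ have variance $0.7$. So $G$ is a certificate, and $G\ge1/2$.

Let $Y$ be a noisy copy of $X(i,i')$. If the two blocks have the same constant mean, then $\E G(Y)\le1$. Suppose instead that their means are constant and differ by $\Delta$. Let $Y'$ be a noisy copy of $Y$, so that each row of $Y'$ has mean $z_\Delta/\sqrt h$. The function $\sqrt F$ is the Euclidean norm of a vector of multilinear polynomials, so $\E\sqrt{F(Y')}\ge\sqrt{F[z_\Delta]}$. Lemma \ref{lem:rh}, applied to $Y$, gives
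\begin{equation}\label{inv}
\E[1/G(Y)]\le e^{-\cV}.
\end{equation}

\emph{Detection.} Say that $i$ \emph{covers} $\tau$ if $(i-2)h<\tau<(i+1)h$. A change point is covered by at most three consecutive indices. Since $\kappa\ge7h$, indices that cover different change points differ by more than $4$. If $i$ covers $\tau$, then $J_{i-5},\dots,J_{i-2}$ lie in the stationary segment before $\tau$, and $J_{i+2}$ lies in the segment after it.

Let $\cA$ be the event that every flagged index covers a change point. Markov's inequality gives $\pr(\cA)\ge1-\alpha$. On $\cA$, a change point has one output if an index covering it is flagged, and none otherwise. For the index with $(i-1)h\le\tau<ih$, \eqref{inv} shows that the probability of not being flagged is at most $Te^{-\cV}/(\alpha h)$. This proves the claims on $\cA$ and part 1.

For the last claim of the proposition, take $\alpha=1/4$ and reject when some index is flagged. The risk is at most $1/4+112e^{-7\ell}\le1/2$.

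\emph{Localization.} Fix an index $i$ that covers $\tau$, and run Step 3 for it whether or not it is flagged. Let $g_j$ be the $j$th ratio in the definition of $g$. It is a sum of squares of multilinear polynomials in one row, and its Gaussian mean is $1$. Let $b_j$ be the integral of $\sqrt{g_j}$ against the common law of the rows of $Y$. The product $\prod_j\sqrt{g_j(Y_j)}/b_j$ has mean $1$. By this and \eqref{inv}, with probability at least $1-2e^{-\cV/8}$ the product is at most $e^{\cV/8}$ and $G(Y)\ge e^{\cV/2}$.

Fix such a $Y$. Then $\gamma\ge\cV/(8h)$. Since $\prod_jg_j(Y_j)=G(Y)/G_0\ge G(Y)$, we have
\[
\prod_jb_j^2\ge G(Y)e^{-\cV/4}\ge G(Y)^{1/2}.
\]
By concavity and the inequality of means, the integral of $\sqrt g$ is at least $h^{-1}\sum_jb_j\ge G(Y)^{1/(4h)}=e^\gamma$.

The scores $\xi_t$ use disjoint snapshots, none of which enters $Y$. So they are independent given $Y$. For $t\le\tau$ the difference of snapshots is centered, and hence $\E[e^{\xi_t+\gamma}\mid Y]\le1$. For $t>\tau$ it has the law of a row of $X(i-5,i+2)$, and Lemma \ref{lem:rh} gives $\E[e^{-\xi_t+\gamma}\mid Y]\le1$.

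If $\hat\tau\le\tau-m$, then $\sum_{\hat\tau<t\le\tau}(\xi_t+\gamma)\ge m\gamma$. If $\hat\tau\ge\tau+m$, then $\sum_{\tau<t\le\hat\tau}(-\xi_t+\gamma)\ge m\gamma$. By the maximal inequality for nonnegative supermartingales, each event has conditional probability at most $e^{-m\gamma}$. Summing over the three possible indices and adding part 1, we obtain
\[
e^{-\cV/2}+3\big(2e^{-\cV/8}+2e^{-m\cV/(8h)}\big)\le13e^{-m\cV/(8\kappa)}.
\]
This proves part 2. \qed

\section{Proof of Proposition \ref{prop:cert}}\label{app:cert}

\emph{Part 1.} For $u\in\R^E$, put
\[
f_u(x):=\E_\pi\prod_{t,e}\big(1+(\pi u)_ex_{t,e}\big),\qquad M(u):=\E_\pi\prod_e\big(1+u_e(\pi u)_e\big)^h .
\]
Both the cost of $f_u^2$ and the value $f_u(u,\dots,u)$ equal $M(u)$. With $u=z/\sqrt h$, the certificate $F:=f_u^2/M(u)$ is invariant under relabeling and has $F[z]=M(u)$.

For a polynomial $\varphi(v)=\sum_j\varphi_jv^j$, using two independent permutations gives
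\[
\E_\pi\prod_e\varphi\big(u_e(\pi u)_e\big)=\sum_{(j_e)}\Big(\prod_e\varphi_{j_e}\Big)\Big(\E_\pi\prod_e(\pi u)_e^{j_e}\Big)^2 .
\]
Among polynomials with nonnegative coefficients, this is increasing in the coefficients. Those of $(1+v)^h$ dominate those of $(1+v+v^2)^{h/2}$, and $1+v+v^2\ge e^v$ for $|v|\le1$. Hence, for admissible $z$,
\begin{equation}\label{M}
M(z/\sqrt h)\ge\exp\Psi(z/\sqrt2).
\end{equation}

\emph{Part 2.} Let $f_{u,k}$ be the part of $f_u$ of degree $k$. The cost of $f_{u,k}^2$ and the value $f_{u,k}(u,\dots,u)$ are the same number $m_k(u)$, and $\sum_k\zeta^{2k}m_k(u)=M(\zeta u)$. Let $\mathcal W_k$ be the span of the $f_{u,k}$ over all $u$ of rank at most $r$.

Such a $u$ is the off-diagonal part of $(UV^\top+VU^\top)/2$ with $U,V\in\R^{n\times r}$. As a function of the $n\times2r$ matrix $(U,V)$, the polynomial $f_{u,k}$ is homogeneous of degree $2k$ and invariant under permutations of the rows. Expand it in orbit sums of monomials in $(U,V)$. An orbit is determined by a multiset of nonconstant monomials in $2r$ variables, one for each row that occurs. So $\dim\mathcal W_k$ is at most the number of such multisets of total degree $2k$. Since $\zeta\le1/2$,
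\[
\sum_k\zeta^{2k}\dim\mathcal W_k\le\prod_{j\ge1}(1-\zeta^j)^{-\binom{2r+j-1}{j}}\le\exp\big(2(1-\zeta)^{-2r}\big)\le\exp\big(2e^{4r\zeta}\big)\le e^{4\ell}.
\]
Choose a basis $\mathcal B_k$ of $\mathcal W_k$ that is orthonormal in Gaussian $L^2$, and set
\[
F_1:=e^{-4\ell}\sum_k\zeta^{2k}\sum_{f\in\mathcal B_k}f^2 .
\]
This is a certificate. Let $u=z/\sqrt h$ have rank at most $r$. By Cauchy--Schwarz, $\sum_{f\in\mathcal B_k}f^2\ge f_{u,k}^2/m_k(u)$ whenever $m_k(u)>0$. Thus $F_1[z]\ge e^{-4\ell}M(\zeta u)$, and \eqref{M} proves part 2.

\emph{Part 3.} We first construct a certificate that acts as a chi-square test.

\begin{lem}\label{lem:quad}
Let $v_1,\dots,v_m\in\R^E$ be unit vectors with disjoint supports, and let $p\ge1$. There is a certificate with $\log F[z]\ge p$ for all admissible $z$ such that
\[
\sum_j\ip{v_j,z}^2\ge C\big(\sqrt{mp}+p\log(em)\big).
\]
\end{lem}

\begin{proof}
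First take any unit vector $v$ and any $p'\ge1$. Obtain $\theta$ from $\sqrt{p'/h}\,v$ by deleting the entries of absolute value above $1$. Let $f:=\prod_{t,e}(1+\theta_ex_{t,e})$. The cost of $f^2$ is at most $e^{p'}$. The deletion lowers $\sqrt h\ip{\theta,z}$ by at most $p'$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So $\log f[z]\ge\sqrt{p'}\ip{v,z}-2p'$. The certificate $e^{-p'}f^2$ therefore has value at least $e^{p'}$ when $\ip{v,z}\ge3\sqrt{p'}$.

Let $v$ range over $1/2$-nets of the unit spheres of all spans of at most $5p$ of the $v_j$. There are at most $\exp(Cp\log(em))$ such vectors. Average the corresponding certificates, with $p'$ a large multiple of $p\log(em)$. The result $F'$ has $\log F'[z]\ge2p$ whenever some set of at most $5p$ indices has $\sum\ip{v_j,z}^2\ge Cp\log(em)$.

Next let $\beta:=\sqrt{p/m}$ and $\psi_j:=\sqrt{2/h}\sum_{t\le h/2}\ip{v_j,x_t}$, and define $\psi_j'$ in the same way from the other rows. Then $F'':=e^{-p}\prod_j(1+\beta\psi_j\psi'_j)^2$ is a certificate, and
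\[
\log F''[z]=2\sum_j\log\big(1+\tfrac12\beta\ip{v_j,z}^2\big)-p\ge\tfrac23\sum_j\min\{\beta\ip{v_j,z}^2,1\}-p .
\]
If this is less than $2p$, then at most $5p$ indices have $\beta\ip{v_j,z}^2>1$, and the others contribute at most $5\sqrt{mp}$ to $\sum_j\ip{v_j,z}^2$. In that case $F'$ applies. Take $F:=(F'+F'')/2$.
\end{proof}

The upper and lower \emph{half-stars} at $i$ are the indicators of $\{ij:j>i\}$ and $\{ij:j<i\}$. We apply Lemma \ref{lem:quad} to the following families, after normalizing their nonzero members. Write $s=|S|$ and $w=w(S)$.
\begin{enumerate}
\item With $p=D\ell+C$: all coordinate vectors; the all-ones vector alone; all upper half-stars; all lower half-stars.
\item For each $S$, with $p=D\ell+Cs\log n$: the upper half-stars at $S$; the lower half-stars at $S$; the coordinate vectors inside $S$; the coordinate vectors of $S\times S^c$; and, for each $v$ in a $1/2$-net of the unit sphere of $\R^S$, the family $(v\otimes e_j)_{j\notin S}$.
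\item For each $S$ and each partition $S=S_1\cup S_2$, with $p=D\ell+Cs(r+\log n)$: each single element of a $1/2$-net of the $S_1\times S_2$ matrices of rank at most $r$ and Frobenius norm $1$. There is such a net with at most $18^{(s+1)r}$ elements \cite[Lemma 3.1]{CP}.
\end{enumerate}
Let $F_2$ be the sum of these certificates with weights $e^{D\ell-p}$. For large $C$ the total weight is at most $1$.

Suppose that $\log F_2[z]<D\ell$. Then the hypothesis of Lemma \ref{lem:quad} fails for every family. Define $y$ and $B_S$ from $z$. Up to constants that depend on $D$, the first two groups of families give
\begin{gather*}
\|z\|_F^2\lesssim n\sqrt\ell,\qquad(\one^\top y)^2\lesssim n\ell,\qquad\|y\|^2\lesssim\sqrt{n\ell}\log n,\qquad\|y_S\|^2\lesssim w\log n,\\
\|z_{S,S}\|_F^2\lesssim s\sqrt w+w\log n,\qquad\|B_S\|_F^2\lesssim\sqrt{snw}+w\log n,\qquad\|B_S\|^2\lesssim\sqrt{nw}+w\log n .
\end{gather*}
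Some partition has $\|z_{S,S}\|_F^2\le4\|z_{S_1,S_2}\|_F^2$, and $z_{S_1,S_2}$ has rank at most $r$. So the third group gives $\|z_{S,S}\|_F^2\lesssim sr+w$.

The bound on $\fc$ is now immediate. Since $s\le w/\log n$,
\[
\frac{\|z_{S,S}\|_F^2}{w}\lesssim\min\Big\{\frac r{\log n},\frac{\sqrt w}{\log n},\frac{n\sqrt\ell}{w}\Big\}+\log n\le\frac q{\log n}+\log n ,
\]
where we applied $\min\{a,b\}\le a^{2/3}b^{1/3}$ to the last two entries of the minimum. Finally, $\|B_SB_S^\top\|_F\le\min\{\sqrt r\|B_S\|^2,\|B_S\|_F^2,\|z\|_F^2\}$ and $s\le w\le2n\log n$. Hence
\[
\frac{\|B_SB_S^\top\|_F}{\sqrt{nw}}\lesssim\min\big\{\sqrt r,\sqrt s,\sqrt{n\ell/s}\big\}\log^2n\le\min\{\sqrt r,(n\ell)^{1/4}\}\log^2n .
\]
This proves part 3. \qed

\section{Proof of Proposition \ref{prop:psi}}\label{app:overlap}

\emph{Part 1.} Let $\theta,\theta'$ be i.i.d.\ in $\R^E$, with a law that is invariant under the permutations fixing a set $S$ pointwise. The set $S$ may be empty. These permutations have total probability at least $n^{-|S|}$. Cauchy--Schwarz for the positive definite kernel $\exp\ip{\cdot,\cdot}$ gives
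\begin{equation}\label{cs}
e^{\Psi(u)}\ge n^{-|S|}\,\big(\E e^{\ip{\theta,u}}\big)^2\big/\,\E e^{\ip{\theta,\theta'}} .
\end{equation}
Let $\theta$ be the off-diagonal part of $\pm\frac12\|u\|vv^\top$, where $v$ is uniform on the unit sphere and the sign is that of an eigenvalue of largest absolute value. Then $|\theta|^2\le\|u\|^2/8$. With probability at least $9^{-n}$, the vector $v$ is within $1/4$ of a corresponding unit eigenvector, and then $\ip{\theta,u}\ge\|u\|^2/8$. This gives $\Psi(u)\ge\|u\|^2/8-5n$.

For an invariant Gaussian law $N(0,\Sigma)$ with $\|\Sigma\|\le1/2$, \eqref{cs} gives
\[
\Psi(u)\ge\ip{u,\Sigma u}-\|\Sigma\|_F^2-|S|\log n .
\]
Let $\chi_i\in\R^E$ be the indicator of the pairs that contain $i$. Note that $|\sum_{i\in S}y_i\chi_i|^2\le2n\|y_S\|^2$. Choose $\Sigma$ according to the term that attains $\fE(u)$.
\begin{itemize}
\item For $\|u_{S,S}\|_F^2$, $\|y_S\|^2$ and $(\one^\top y)^2$, take half the projection onto the line spanned by $u_{S,S}$, by $\sum_{i\in S}y_i\chi_i$ and by the all-ones vector, respectively.
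\item For $\|u\|_F^2$, take $\frac{\sqrt\ell}{2n}I$. For $\|y\|^2$, take $\frac12\sqrt{\ell/n}$ times the projection onto the span of the $\chi_i$.
\item For $\fb$, let $\Gamma:=B_SB_S^\top$, and take $\frac12\sqrt{w(S)/n}\,(\Gamma\otimes I)/\|\Gamma\|_F$ on the coordinates $S\times S^c$.
\end{itemize}
In each case $\ip{u,\Sigma u}\ge\fE w/4$ and $\|\Sigma\|_F^2\le w/4$. Here $w=w(S)$, or $S=\emptyset$ and $w=\ell$ for the terms that involve no set. The condition $\|\Sigma\|\le1/2$ can fail only in the last case. Then $\|u\|^2\ge\|\Gamma\|>\fb n$, and the spectral bound applies. Since $\Psi\ge0$ and $\ell\le n$, part 1 follows.

\medskip
Parts 2 and 3 need a moment inequality for $\ip{u,\pi u}$. It is in the spirit of the inequalities of \cite{GLZ} for independent variables. The difference is that large entries are only summed along matchings, which is essential here.

A \emph{matching} in a matrix is a set of positions in distinct rows and distinct columns. Let $\sigma$ be a uniform injection from the rows into the $m$ columns. Its graph contains a given matching of size $j$ with probability $(m-j)!/m!\le(e/m)^j$. So for $\beta_{ia}\ge0$,
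\begin{equation}\label{inj}
\E\prod_i(1+\beta_{i\sigma(i)})\le\exp\Big(\frac em\sum_{i,a}\beta_{ia}\Big).
\end{equation}
Let $\mu_j(H)$ be the largest sum of $|H_{ia}|$ over a matching of size at most $j$. Below, the $\epsilon_i$ are independent uniform signs.

\begin{lem}\label{lem:lin}
For $k,L\ge1$ and an integer $j\ge k/L$,
\[
\Big\|\sum_i\epsilon_iH_{i\sigma(i)}\Big\|_{L^k}\le C\big(e^L\sqrt{k/m}\,\|H\|_F+\mu_j(H)\big).
\]
\end{lem}

\begin{proof}
Pick an entry of largest absolute value and set its row and column to zero. Do this $j$ times. The remaining matrix $H'$ has entries of absolute value at most $\mu_j(H)/j$. The removed entries contribute at most $2\mu_j(H)$ to the sum.

Let $t:=k/(e^L\sqrt{k/m}\|H\|_F+\mu_j(H))$. Then $t|H'_{ia}|\le L$, so $\cosh(tH'_{ia})\le1+e^Lt^2H_{ia}^2$. By \eqref{inj}, $\E\exp(\pm t\sum_i\epsilon_iH'_{i\sigma(i)})\le e^k$. So the $L^k$ norm of this sum is at most $Ck/t$.
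\end{proof}

\begin{lem}\label{lem:mom}
Let $R:=\ip{u,\pi u}$, and evaluate $\fa,\fb,\fc$ at $u$. Then $\|R\|_{L^2}\le C\fc\ell$. For $k\ge\ell+\log n$ and $1\le L\le\log n$,
\[
\|R\|_{L^k}\le Ck\Big[\Big(\frac{\log n}L\Big)^2\fa+e^L(\fb+\fc)\log n\Big].
\]
\end{lem}

\begin{proof}
\emph{Step 1: inserting signs.} The space $\R^E$ is the orthogonal sum of three irreducible representations of the symmetric group. They are the constants, the vectors $(a_i+a_j)_{ij}$ with $\sum a_i=0$, and the space $\mathcal U$ of vectors with zero row sums. Write $R=R_0+R_1+R_2$ accordingly. Direct computation gives $0\le R_0\le\fc\ell$ and $R_1=\frac n{n-2}\,\bar y^\top(\pi\bar y)$, where $\bar y$ is $y$ with its mean subtracted.

Let $m:=\lfloor n/4\rfloor$. Choose uniformly $2m$ disjoint ordered pairs of vertices, $(a_p^0,a_p^1)$ and $(b_p^0,b_p^1)$ for $p\in[m]$. Let $v_{pp'}\in\R^E$ have the entry $(-1)^{s+t}$ at $\{a_p^s,b_{p'}^t\}$ for $s,t\in\{0,1\}$, and no other nonzero entry. It lies in $\mathcal U$. By Schur's lemma, $\E\sum_{p,p'}v_{pp'}v_{pp'}^\top$ is a multiple of the projection onto $\mathcal U$. Taking traces shows that the multiple is $8m^2/(n(n-3))\ge c$. By Jensen's inequality, for every $k\ge1$,
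\[
\|R_2\|_{L^k}\le C\Big\|\sum_{p,p'}\ip{v_{pp'},u}\ip{v'_{pp'},u}\Big\|_{L^k},
\]
where $v'$ is an independent copy of $v$. Reversing one ordered pair in $v'$ changes the sign of all terms that involve it. So we may multiply the $(p,p')$ term by $\epsilon_p\epsilon'_{p'}$ without changing the law.

Expand both inner products, which gives $16$ sums, and condition on $v$. We find that $\|R_2\|_{L^k}$ is at most $C$ times the largest $L^k$ norm of
\[
Z_2:=\sum_{i\in I,\,j\in J}\epsilon_i\epsilon_j\,u_{ij}\,u_{\pi(i)\pi(j)}
\]
over disjoint sets $I,J$ of size $m$. The same argument in $\R^n$, with the vectors $e_{a_p^0}-e_{a_p^1}$, bounds $R_1$ in terms of $Z_1:=\sum_{i\in I}\epsilon_iy_iy_{\pi(i)}$.

We have $\E Z_2^2\le C\|u\|_F^4/n^2$ and $\E Z_1^2\le\|y\|^4/n$, which proves the $L^2$ bound. From now on $k\ge\ell+\log n$. Lemma \ref{lem:lin} with $L=1$ gives
\[
\|Z_1\|_{L^k}\le C\Big(\sqrt{k/n}\,\|y\|^2+\max_{|S|\le\lceil k\rceil}\|y_S\|^2\Big)\le C\fc k\log n .
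\]

\emph{Step 2: deterministic bounds.} The quantity $\|(u^2)_{S,S}\|_F^{1/2}$ is the Schatten $4$-norm of $u_{S,[n]}$. The block $u_{S,S}$ is $4$ times the average, over all $S_1\subset S$, of the restriction of $u$ to $S_1\times(S\setminus S_1)$. That restriction is a submatrix of $B_{S_1}$. The triangle inequality therefore gives
\begin{equation}\label{sq}
\|(u^2)_{S,S}\|_F\le25\,\fb\sqrt{n\,w(S)} .
\end{equation}
A \emph{signed matching} is an $n\times n$ matrix with entries $\pm1$ on a matching and $0$ elsewhere. If $M,M'$ are signed matchings of sizes at most $d,d'$, then
\begin{equation}\label{det}
\|uMu\|_F\le25\,\fb\sqrt{n(d\log n+\ell)},\qquad|\ip{M',uMu}_F|\le\fa\,\big((d+d')\log n+\ell\big).
\end{equation}
Indeed, $\|uMu\|_F^2=\sum\pm(u^2)_{ii'}(u^2)_{aa'}$, summed over positions $(i,a)$ and $(i',a')$ of $M$. Similarly, $\ip{M',uMu}_F=\sum\pm u_{ii'}u_{aa'}$, summed over positions $(i,a)$ of $M$ and $(i',a')$ of $M'$. Both bounds follow from Cauchy--Schwarz.

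\emph{Step 3: conditioning on $J$.} Let $X:=\sum_{j\in J}\epsilon_je_je_{\pi(j)}^\top$, so that $Z_2=\sum_{i\in I}\epsilon_i(uXu)_{i\pi(i)}$. Given $X$, the restriction of $\pi$ to $I$ is a uniform injection into a set of size at least $3n/4$. With $d:=\lceil k/L\rceil$, Lemma \ref{lem:lin} gives
\begin{equation}\label{two}
\|Z_2\|_{L^k}\le Ce^L\sqrt{k/n}\,\big\|\,\|uXu\|_F\big\|_{L^k}+C\big\|\max_M\ip{uMu,X}_F\big\|_{L^k}.
\end{equation}
The maximum is over signed matchings of size at most $d$, and there are at most $n^{3d}$ of them.

Put $k':=3d\log n\ge k$. The $L^k$ norm of the maximum is at most $e\max_M\|\ip{uMu,X}_F\|_{L^{k'}}$. Apply Lemma \ref{lem:lin} again, with matchings of size $d':=\lceil k'/L\rceil$, and then \eqref{det}. Since $k'\le6k\log n/L$, the second term of \eqref{two} is at most
\[
C\big(e^L\fb k'+\fa\,((d+d')\log n+\ell)\big)\le Ck\big(e^L\fb\log n+(\log n/L)^2\fa\big).
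\]

\emph{Step 4: the first term of \eqref{two}.} It suffices to show that
\begin{equation}\label{hs}
\big\|\,\|uXu\|_F\big\|_{L^k}\le C(\fb+\fc)\sqrt{nk}\,\log n .
\end{equation}
Given $\pi$, we have $uXu=\sum_{j\in J}\epsilon_jH_j$ with $H_j:=u_ju_{\pi(j)}^\top$, where $u_j$ is the $j$th column of $u$. By the theorem of Dilworth and Montgomery-Smith \cite{DM}, a Rademacher sum in a Hilbert space satisfies
\begin{equation}\label{dm}
\Big\|\,\big\|\sum_j\epsilon_jH_j\big\|_F\Big\|_{L^k}\le C\Big(\sum_j\|H_j\|_F^2\Big)^{1/2}+C\sup_{\|\Phi\|_F=1}\Big\|\sum_j\epsilon_j\ip{\Phi,H_j}_F\Big\|_{L^k}.
\end{equation}

Fix $\Phi$. For an integer $t\ge k$, \eqref{det} shows that the $t$ largest of the numbers $|\ip{\Phi,H_j}_F|$ have sum at most $C\fb\sqrt{nt\log n}$. So the $t$th largest is at most $C\fb\sqrt{n\log n/t}$. Bound the $\lceil k\rceil$ largest terms by their sum and the rest by Khintchine's inequality. This bounds the supremum in \eqref{dm} by $C\fb\sqrt{nk}\log n$.

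Next, $\sum_j\|H_j\|_F^2=\sum_{j\in J}p_jp_{\pi(j)}$ with $p_j:=(u^2)_{jj}$. Let $S$ index the $\lceil k\rceil$ largest of the $p_j$, or all of them if $k\ge n$. There are at most $2\lceil k\rceil$ terms with $j\in S$ or $\pi(j)\in S$. By \eqref{sq} and Cauchy--Schwarz, their sum is at most $C\fb^2nk\log n$. Again by \eqref{sq}, every other term is at most $\beta:=C\fb^2n\log n$. Let $\Xi$ be the sum of those other terms. Since $e^x\le1+2x$ on $[0,1]$, \eqref{inj} gives $\E e^{\Xi/\beta}\le\exp(2e\|u\|_F^4/(n\beta))$. Therefore
\[
\|\Xi\|_{L^k}\le C\big(\|u\|_F^4/n+k\beta\big)\le C(\fc^2+\fb^2)\,nk\log n .
\]
Taking $L^k$ norms over $\pi$ in \eqref{dm} proves \eqref{hs}.
\end{proof}

\emph{Parts 2 and 3.} Let $k_0:=\ell+\log n$. Suppose that $\|R\|_{L^k}\le\theta k$ for all $k\ge k_0$, where $\theta\le1/(4e)$. For $t\in\{1,2\}$, expanding the exponential gives
\[
\E e^{tR}\le e^{t\theta k_0}+\sum_{k\ge1}(et\theta)^k .
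\]
Hence
\begin{equation}\label{mgf}
\Psi(u)\le7\theta k_0,\qquad\E e^{2R}\le e^{2\theta k_0}+1 .
\end{equation}

For part 2, take $L=1$ in Lemma \ref{lem:mom}. Then $\theta\le C\fE\log^2n$ and $k_0\le2\ell\log n$, so \eqref{mgf} gives the claim.

For part 3, take $L=\frac\omega2\log n$. Then $\theta\le C(\varepsilon/\omega^2+n^{-\omega/2}\log n)$, which is at most $\omega/30$ for small $\varepsilon$ and large $n$. If $\ell\ge\log n$, then $\Psi(u)\le14\theta\ell<\ell/2$. If $\ell<\log n$, the $L^2$ bound of Lemma \ref{lem:mom} gives $\pr(R>1/4)\le Cn^{-2\omega}\log^2n$. By Cauchy--Schwarz and \eqref{mgf},
\[
\E e^R\le e^{1/4}+Cn^{-\omega+2\theta}\log n<e^{1/2}<e^{\ell/2}
\]
for large $n$. This completes the proof. \qed

\end{document}
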